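# Non-Linear Feature Learning with One Gradient Step of Any Size in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One gradient step of size $\eta\asymp n^\alpha$ on the first layer of a two-layer network adds spikes to the spectrum of its feature matrix. In the proportional limit, their number is known to grow as $\alpha$ increases to the maximal-update exponent $1/2$, where the existing theory stops. We determine the number and size of the spikes, and the functions they carry, for every $\alpha>0$. Unboundedly many spikes persist up to a second critical exponent $\alpha_c$, equal to $3/2$ for sigmoidal activations and $5/6$ for ReLU-type activations. Beyond it, at most four remain. On the whole interval $1/2<\alpha<\alpha_c$ we compute the limiting training and test errors of ridge regression, and they do not depend on the step size. We also show that the errors can jump upward at $\alpha_c$. The same method gives both errors for all $\alpha<1/2$, including the boundary exponents.

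## 1 Introduction

A neural network can adapt its features to the data. The effect of this adaptation can be computed exactly for a two-layer network whose sample size $n$, dimension $d$ and width $N$ grow proportionally. If the first layer is random and frozen, only the linear part of the target is learned [MM22, HL23]. A single large gradient step on the first layer removes this limitation [Ba+22].

Moniri, Lee, Hassani and Dobriban [MLHD23] studied steps of size $\eta\asymp n^\alpha$ with $\alpha<1/2$. They found a staircase: for $\frac{\ell-1}{2\ell}<\alpha<\frac{\ell}{2\ell+2}$, the feature matrix has spikes carrying polynomials of degree up to $\ell$. The stairs accumulate at $\alpha=1/2$, where a typical neuron moves by an amount comparable to its length. That point is the subject of [Cui+24, Dan+24]. We know of no description of the spikes or the errors for larger steps. This paper addresses the following questions:

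> *Does non-linear feature learning survive when the step overwhelms the initialization? How large can the step be? What are the training and test errors up to that point?*

Neuron $i$ moves in proportion to its initial second-layer weight $a_i$. When $\alpha>1/2$, almost all neurons forget their initialization and, up to sign and scale, respond in the same way along the learned direction. A vanishing fraction have such small $a_i$ that they still move by order one. We show that these few neurons fit an infinite-dimensional space of functions at no cost, until a sharp threshold $\alpha_c$.

**Main Contributions.**

- In Section 3 we find all spikes for every $\alpha>0$ (Theorem 3.1) and the functions they carry (Theorem 3.2). A spike is a singular value that exceeds the bulk by a power of $n$. For two standard activations the counts are:

| | $\frac12\le\alpha<\frac56$ | $\frac56\le\alpha<1$ | $1\le\alpha<\frac32$ | $\alpha\ge\frac32$ |
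|---|---|---|---|---|
| tanh | unbounded | unbounded | unbounded | 1 |
| centered ReLU | unbounded | 3 | 2 | 2 |

- For every $\alpha\ne1/2$ we reduce the training and test errors to a weighted population problem with deterministic weights (Theorem 4.1).

- We solve this problem for $1/2<\alpha<\alpha_c$ (Theorem 4.2). The gradient batch is proportional to $d$, so the bulk of the trained weights is anisotropic gradient noise, which we treat exactly. The theorem also covers all $\alpha<1/2$. In that range [MLHD23] gave test errors only for $\ell\le2$ and left the boundary exponents open.

- We show that the threshold is sharp. For $\alpha>\alpha_c$, the function fitted along the learned direction is confined to a six-dimensional space (Theorem 4.3), and the test error can jump (Corollary 4.4).

### 1.1 Related Works

**Steps below the maximal update.** The training procedure comes from [DLS22, Ba+22]. Young, Montúfar and Sonthalia [YMS26a] extend the expansion of [MLHD23] to anisotropic inputs, for fixed-degree truncations of the activation. They observe that the step also changes the variance of the pre-activations, so the monomials of [MLHD23] need lower-order corrections. Our polynomials $p_k$ include this correction. In [YMS26b] they estimate the test error of the resulting polynomial model through a Gaussian surrogate. Two steps, both with exponents below $1/2$, are studied in [MH26].

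**The maximal update.** Conditioning on the input's component along the learned direction is an idea of [Dan+23]. At $\alpha=1/2$, [Cui+24] derive the errors of an isotropic spiked model by the replica method; their formulas contain a sample weight like our $\omega$. A rigorous treatment is given in [Dan+24] for odd activations, finitely supported second-layer weights, and a gradient batch of size at least $d^{1+\epsilon}$. That paper also points out that the bulk is anisotropic for proportional batches, and that diversity of the second layer increases expressivity. Building a function from neurons whose $a_i$ lie in a narrow window goes back to [Ba+22].

**High-dimensional asymptotics.** We use leave-one-out resolvent arguments in the style of [BZ08, LLC18], and the relation between test error and leave-one-out error (see, e.g., [Pat+21]). Perturbing the objective to extract the test error is a device used in [HL23, MLHD23]. Lemma B.2 uses the covariance splitting of [BK18, ZV26], and Lemma B.4 adapts a fourth-moment argument of [EK10].

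## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathrm{sv}_k$ for the $k$-th largest singular value, and $\circ$ for entrywise products. The variables $Z,Z'$ are independent standard Gaussians with distribution function $\Phi$. The space $L^2$ is taken with respect to the standard Gaussian measure. The probabilist's Hermite polynomials are $H_k$.

### 2.1 Problem Setting

We use the model of [MLHD23]. There are $2n$ independent samples
$$x_j\sim\mathsf N(0,I_d),\qquad y_j=\sigma_\star(\beta_\star\cdot x_j)+\varepsilon_j,\qquad\varepsilon_j\sim\mathsf N(0,\sigma_\varepsilon^2),$$
split into halves $(X,y)$ and $(\tilde X,\tilde y)$. The rows $w_{0i}$ of $W_0\in\mathbb R^{N\times d}$ are independent and uniform on the unit sphere, and $a\sim\mathsf N(0,I_N/N)$. The initial outputs are $\hat y_0=N^{-1/2}\sigma(XW_0^\top)a$. One gradient step on the squared loss gives the matrix $W$ with rows
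$$w_i=w_{0i}+\eta a_ig_i,\qquad g_i=\tfrac1nX^\top\big((y-\hat y_0)\circ\sigma'(Xw_{0i})\big).$$
The feature matrices are $F=\sigma(\tilde XW^\top)$ and $F_0=\sigma(\tilde XW_0^\top)$. Put
$$\tau=\eta/\sqrt N,\qquad z_i=\sqrt Na_i,\qquad t_i=\tau z_i,\qquad\nu=\max(1,\tau)^\gamma,$$
where $\gamma\in\{0,1\}$ is the growth exponent of $\sigma$ defined below. A typical entry of $F$ has size $\nu$.

For fixed $\lambda>0$, the second layer is fitted by ridge regression on $f(x)=\sigma(Wx)/\nu$:
$$\mathcal L_{\rm tr}=\min_{a'}\frac1n\sum_{j=1}^n\big(\tilde y_j-a'\cdot f(\tilde x_j)\big)^2+\lambda|a'|^2 .$$
If $\hat a$ is the minimizer, then $\mathcal L_{\rm te}=\mathbb E_{x,y}(y-\hat a\cdot f(x))^2$. When $\gamma=0$ or $\alpha<1/2$, this is exactly the estimator of [MLHD23]. Otherwise the division by $\nu$ keeps the penalty on the scale of the features.

### 2.2 Conditions

These conditions are assumed throughout.

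**Condition 2.1 (Asymptotic setting).** We have $d/n\to\phi>0$, $d/N\to\psi>0$, and $\eta\asymp n^\alpha$ for a fixed $\alpha>0$.

**Condition 2.2 (Teacher).** We have $\beta_\star\sim\mathsf N(0,I_d/d)$. The function $\sigma_\star=\sum_{k\ge1}c_{\star,k}H_k$ is Lipschitz and non-zero. We write $\mathbb Ey^2$ for $\mathbb E\sigma_\star(Z)^2+\sigma_\varepsilon^2$.

**Condition 2.3 (Activation).** The function $\sigma=\sum_{k\ge1}c_kH_k$ is Lipschitz, $c_1\neq0$, and $\sigma'$ has bounded variation. Moreover $\sigma(x)=\sigma_0(x)+O((1+|x|)^{-2})$, where
$$\sigma_0(x)=A_0x+A_1|x|+B_0+B_1\operatorname{sign}x .$$
One of two cases holds:

- *ReLU type:* $A_1\ne0$. We set $\gamma=1$ and $\sigma_\infty(x)=A_0x+A_1|x|$.
- *Sigmoidal:* $A_0=A_1=0\neq B_1$ and $\sigma$ has bounded variation. We set $\gamma=0$ and $\sigma_\infty=\sigma_0$.

After centering, this covers ReLU, leaky ReLU, softplus, GELU, ELU, tanh, the sigmoid and erf. The critical exponent is
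$$\alpha_c=\frac12+\frac1{1+2\gamma}.$$

## 3 Analysis of the Feature Matrix

Let $\beta=X^\top y/n$. The learned direction is $u=\beta/|\beta|$. We write $\theta=u\cdot x$ and $\tilde\theta=\tilde Xu$. Define
$$\varrho=\frac{c_{\star,1}}{\sqrt{c_{\star,1}^2+\frac dn\mathbb Ey^2}},\qquad b=c_1\sqrt{c_{\star,1}^2+\tfrac dn\mathbb Ey^2},\qquad v=\sqrt{\tfrac dn\,\mathbb Ey^2\operatorname{Var}\sigma'(Z)},\qquad r=\frac bv .$$
In limit formulas, $d/n$ is replaced by $\phi$. We will see that $u\cdot\beta_\star\approx\varrho$, and that each $g_i$ has component about $b$ along $u$ and length about $v$ orthogonal to it. With $U=b\theta+vZ'$, put
$$m(t,\theta)=\mathbb E[\sigma(Z+tU)\mid\theta],\qquad p_k(\theta)=\mathbb E[U^k\mid\theta].$$

Define a sequence of scales $\Lambda_1,\Lambda_2,\dots$ as follows.

- If $\alpha<1/2$, list $n\tau^k$ for those $k\geq1$ with $c_k\ne0$. In this case $\ell$ denotes the largest integer strictly below $1/(1-2\alpha)$.
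- If $\alpha\ge1/2$, list $n\tau$ once for each non-zero $A_j$, then $n$ once for each non-zero $B_j$, and then $n/\sqrt\tau$ infinitely often.

**Theorem 3.1 (Spectrum of the feature matrix).** *Let $\alpha>0$ and $M_{ji}=m(t_i,\tilde\theta_j)$.*

*(a) For each $\epsilon\in(0,1/2)$, with probability $1-o(1)$,*
$$\|F-M\|\le\nu n^{1/2+\epsilon},\qquad n^{-\epsilon}\le\frac{\mathrm{sv}_k(F)}{\nu\sqrt n}\le n^\epsilon\quad\text{for }n^\epsilon\le k\le n^{1-\epsilon}.$$

*(b) Fix $k$. If $\Lambda_k/(\nu\sqrt n)\to\infty$, then $\mathrm{sv}_k(F)=\Theta_{\mathbb P}(\Lambda_k)$, and we call it a spike. Otherwise $\mathrm{sv}_k(F)=\nu n^{1/2+o_{\mathbb P}(1)}$. In particular, the number of spikes is unbounded exactly when $1/2\le\alpha<\alpha_c$.*

*(c) If $\alpha<1/2$, then*
$$\Big\|F-F_0-\sum_{k=1}^{\ell+1}c_k\eta^kp_k(\tilde\theta)(a^{\circ k})^\top\Big\|=o_{\mathbb P}(\sqrt n).$$

Part (c) connects our result with [MLHD23, Theorem 3.1]. Its last term matters only at the boundary $\alpha=\ell/(2\ell+2)$. The expansion in [MLHD23] corresponds to $v=0$. Since $p_2=b^2\theta^2+v^2$, it omits a term of order $\eta^2$ when $c_2\neq0$, and this exceeds $\sqrt n$ for $\alpha>1/4$. This is the omission found in [YMS26a].

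Next we identify the functions carried by the spikes. Let $\mathcal M=\mathcal M_{\rm odd}\oplus\mathcal M_{\rm even}\subseteq L^2$, where:

- $\mathcal M_{\rm odd}$ is $\operatorname{span}\{\theta\}$ if the odd part of $\sigma$ is linear, and consists of all odd functions otherwise;
- $\mathcal M_{\rm even}$ is $\{0\}$ if $\sigma$ is odd, and consists of all even functions otherwise.

This space is infinite-dimensional under Condition 2.3.

**Theorem 3.2.** *(a) Let $1/2\le\alpha<\alpha_c$, $p\in\mathcal M$ and $\epsilon>0$. There is a fixed $k$ such that, with probability $1-o(1)$, the vector $p(\tilde\theta)$ is within $\epsilon\sqrt n$ of the span of the top $k$ left singular vectors of $F$.*

*(b) For all other $\alpha$, the principal angles between the left singular space of the spikes and the span of their functions, evaluated at $\tilde\theta$, tend to zero in probability. The function of the scale $n\tau^k$ is $p_k$. The functions attached to $A_0,A_1,B_0,B_1$ are $\theta$, $\mathbb E[|U|\mid\theta]$, $1$ and $\mathbb E[\operatorname{sign}U\mid\theta]$.*

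**Proof Idea.** Given $\theta$, the features fluctuate on the scale $\nu$ around the means $m(t_i,\theta)$. For large $|t_i|$ these means lie close to a space of dimension at most four. About $N/\tau$ neurons have $t_i$ of order one. Their means span $\mathcal M$ and produce singular values of order $\sqrt{nN/\tau}$. This exceeds $\nu\sqrt n$ by a power of $n$ exactly when $\alpha<\alpha_c$.

## 4 Learning Beyond the Maximal Update

In this section $\alpha\neq1/2$. A typical neuron is described by a profile $F^\circ$ and a random scale $\zeta$:
$$F^\circ(Z,\theta)=\sigma(Z),\ \ \zeta=1\quad(\alpha<\tfrac12);\qquad F^\circ(Z,\theta)=\sigma_\infty(vZ+b\theta),\ \ \zeta=|Z'|^\gamma\quad(\alpha>\tfrac12).$$
Let $\mu(\theta)=\mathbb E_Z[ZF^\circ]$, with even and odd parts $\mu_{\rm e},\mu_{\rm o}$. Let $\rho(\theta)=\operatorname{Var}_ZF^\circ-\mu(\theta)^2$, which is even and positive. These functions are bounded. Sums over $l\in\{{\rm e},{\rm o}\}$ omit a part that vanishes identically.

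Two functions $D,D_\star$ on $(0,\infty)$ describe the bulk of the weights. For $\alpha<1/2$, both equal $1/(1+x)$. For $\alpha>1/2$, let $y=\sigma_\star(Z)+\varepsilon$ and define the $2\times2$ matrices
$$Y=\begin{pmatrix}x\phi\,(\operatorname{Var}\sigma'(Z')-4c_2^2)\,y^2/v^2&2c_2\sqrt x\,y/v\\-2c_2\sqrt x\,y/v&0\end{pmatrix},\qquad\Omega=(I+\phi\Gamma Y)^{-1},\qquad\Omega'=(I+\phi Y\Gamma)^{-1}.$$
Here $\Gamma=\Gamma(x)$ is the unique solution of
$$\Gamma^{-1}=I+\mathbb E[Y\Omega]\tag{1}$$
that is analytic in $x$ and satisfies $\|\Gamma\|\le1$ and $\|\Omega\|\le1+\phi\|Y\|$. Put
$$\Gamma_\star=(I+\mathbb E[Z^2Y\Omega])^{-1},\qquad\Gamma_1=\mathbb E[yZ\Omega]\,\Gamma_\star,\qquad\Gamma_2=\Gamma_1\mathbb E[yZ\Omega']+\phi\,\mathbb E[y^2\Omega]\,\Gamma,$$
and define $D,D_\star$ by
$$1-xD(x)=[\Gamma]_{11},\qquad1-xD_\star(x)=\frac{[\Gamma_\star]_{11}-[\Gamma_1]_{11}^2/[\Gamma_2]_{11}}{1-\varrho^2}.\tag{2}$$

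### 4.1 Equivalence Theorem

A *weight* is an even function $\omega(\theta)$ bounded between two positive constants. Put $k_l=\mathbb E[\omega\mu_l^2]$ and $k_\rho=\mathbb E[\omega\rho]$. Let $\chi=\chi(\omega)>0$ be the unique solution of
$$\psi\chi=\mathbb E\,\frac{\zeta^2}{\lambda+\zeta^2\big(k_\rho+\sum_lk_lD(\chi k_l)\big)},\tag{3}$$
and set
$$\mathcal K(\omega)=\phi\chi\Big(\rho+\sum_lD(\chi k_l)\,\mu_l^2\Big).$$
The weighted population problem, for a fresh sample $(x,y)$ and given $W$, is
$$P_n(\omega)=\min_{a'}\ \mathbb E\big[\omega(\theta)(y-a'\cdot f(x))^2\big]+\lambda|a'|^2 .$$

**Theorem 4.1 (Equivalence).** *Let $\alpha\neq1/2$. The equations*
$$\omega=\frac1{1+\mathcal K(\omega)},\qquad h=1-\omega^2\,\frac{d}{ds}\mathcal K(\omega+sh)\Big|_{s=0}\tag{4}$$
*have a unique solution with $\omega$ a weight and $h$ even and bounded. If $\bar a$ attains $P_n(\omega)$, then*
$$\mathcal L_{\rm tr}=P_n(\omega)+o_{\mathbb P}(1),\qquad\mathcal L_{\rm te}=\mathbb E\big[h(\theta)(y-\bar a\cdot f(x))^2\big]+o_{\mathbb P}(1).$$

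The map $\mathcal K$ depends on $\omega$ only through $(k_{\rm e},k_{\rm o},k_\rho)$. Each equation in (4) therefore has at most three scalar unknowns.

**Proof Idea.** The leverage of a sample converges to $\mathcal K(\omega)(\theta)$, which gives the training error. The test error is close to the leave-one-out error. The latter is a derivative of the training error with respect to sample weights.

### 4.2 Analysis of Training and Test Errors

Now let $y=\sigma_\star(\varrho\theta+\sqrt{1-\varrho^2}\,\theta')+\varepsilon$, with $\theta,\theta'$ independent standard Gaussians. Define
$$\mathcal P(\omega)=\mathcal E(\omega)-\chi\sum_lD_\star(\chi k_l)\,q_l^2,\qquad q_l=\mathbb E[\omega(\theta)\,y\,\theta'\mu_l(\theta)].$$
For $\alpha>1/2$, the first term is
$$\mathcal E(\omega)=\min_{p\in\mathcal M}\mathbb E\big[\omega(\theta)(y-p(\theta))^2\big].\tag{5}$$

For $\alpha<1/2$, the solutions of (4) are constants. Let $\mathcal I=\{1\le k\le\ell:c_k\ne0\}$ and $\vartheta=\lim\sqrt N\tau^{\ell+1}$. This limit is zero off the boundary $\alpha=\ell/(2\ell+2)$; on the boundary we assume it exists. Then
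$$\mathcal E(\omega)=\min_{p,A}\ \omega\,\mathbb E\big(y-p(\theta)-\vartheta c_{\ell+1}\mathbb E[A(Z)Z^{\ell+1}]\,p_{\ell+1}(\theta)\big)^2+\frac{\mathbb EA(Z)^2}{\psi\chi}+\frac{2c_2^2\omega}{\psi}\big(\mathbb EA(Z)\big)^2.\tag{6}$$
Here $p\in\operatorname{span}\{p_k:k\in\mathcal I\}$, and $A$ is a polynomial of degree at most $\ell+1$ with $\mathbb E[A(Z)Z^k]=0$ for $k\in\mathcal I$. Off the boundary, the optimal $A$ is zero.

**Theorem 4.2 (Limiting errors).** *Let $0<\alpha<\alpha_c$ with $\alpha\ne1/2$, and let $\omega,h$ solve (4). Then*
$$\mathcal L_{\rm tr}\to_P\mathcal P(\omega),\qquad\mathcal L_{\rm te}\to_P\frac d{ds}\mathcal P(\omega+sh)\Big|_{s=0}.$$
*In particular, both limits are the same for all step sizes with $1/2<\alpha<\alpha_c$.*

There is no penalty on $p$ in (5). A vanishing fraction of the neurons therefore performs unregularized non-parametric regression along $u$. The remaining neurons determine $\omega$, $h$ and the second term of $\mathcal P$.

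For $1/4<\alpha<1/3$ and $c_2\neq0$, the quadratic feature lowers the training error by
$$\frac{4\,\omega\,c_{\star,2}^2\,\varrho^4}{2+(1+v^2/b^2)^2}.$$
Setting $v=0$ gives the factor $4/3$ of [MLHD23, Corollary 4.4]. Since $v>0$ in this model, our formula corrects that one.

**Proof Idea.** We expand the population problem in Hermite polynomials orthogonally to $u$. Degree zero gives $\mathcal E$. Degree one is a ridge problem whose design is the bulk of the weights. Higher degrees add to the ridge penalty.

### 4.3 The End of the Plateau

Let
$$\mathcal N=\operatorname{span}\{1,\ \theta,\ \Phi(r\theta),\ \theta\Phi(r\theta),\ \Phi'(r\theta),\ \theta\Phi'(r\theta)\}.$$

**Theorem 4.3.** *Let $\alpha>\alpha_c$. The $L^2$ distance from $\mathbb E[\hat a\cdot f(x)\mid\theta]$ to $\mathcal N$ tends to zero in probability. If $\omega$ solves (4) and $p^*$ attains (5), then*
$$\mathcal L_{\rm tr}\ge\mathcal P(\omega)+\min_{p\in\mathcal N}\mathbb E[\omega(p^*-p)^2]-o_{\mathbb P}(1),\qquad\mathcal L_{\rm te}\ge\sigma_\varepsilon^2+\operatorname{dist}^2(\mathbb E[y\mid\theta],\mathcal N)-o_{\mathbb P}(1).$$

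The training error thus jumps at $\alpha_c$ whenever $p^*\notin\mathcal N$. The next result gives a jump in the test error.

**Corollary 4.4.** *Suppose $c_{\star,1}\ne0$ and $\sigma_\star\in\mathcal M$. Let $\mathcal A=\operatorname{span}\{1,x,\operatorname{sign}x,|x|\}$, and let $\phi\to0$ with $\psi,\lambda$ fixed. The limiting test error for $1/2<\alpha<\alpha_c$ tends to $\sigma_\varepsilon^2$. For $\alpha>\alpha_c$, the test error bound of Theorem 4.3 has lower limit at least $\sigma_\varepsilon^2+\operatorname{dist}^2(\sigma_\star,\mathcal A)$.*

For example, take $\sigma=\sigma_\star=\tanh$ and $n/d$ large. The test error is close to the noise level for every $\alpha\in(1/2,3/2)$, and bounded away from it for every $\alpha>3/2$.

## 5 Conclusion

The maximal-update scaling marks the start of a range of step sizes on which the network has unboundedly many spikes and fits every function in $\mathcal M$ along the learned direction. The limiting errors are constant inside this range. It ends at $\eta\asymp n^{3/2}$ for sigmoidal activations and at $\eta\asymp n^{5/6}$ for ReLU-type activations.

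**Future Work.** Our error formulas omit the single point $\alpha=1/2$. For $\alpha\ge\alpha_c$ we do not have closed-form limits, only Theorem 4.1 and, when $\alpha>\alpha_c$, the bounds of Theorem 4.3. For ReLU-type activations with $\alpha>1/2$, a fixed penalty on the unnormalized features is a ridgeless limit, which we do not treat.

## Appendix A. Additional Notation and Terminology

The constants $c,C>0$ may change from line to line. An event is *overwhelming* if its complement has probability $O(n^{-K})$ for every $K$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\epsilon B$ is overwhelming for each $\epsilon>0$, uniformly in all indices. Our variables have polynomially bounded moments, so such bounds may be integrated.

A bound on a function of $\theta$ may contain a factor $(1+|\theta|)^C$. It then holds in $L^2$ and uniformly on $|\theta|\le\log n$. When we condition on some variables, we restrict them to an event of probability $1-o(1)$ on which the earlier bounds hold with a factor $n^{o(1)}$.

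We always condition on $\beta_\star$. All theorems are statements in probability, so we may assume $|\beta_\star|=1+O(n^{-1/2})$. We absorb this norm into $\sigma_\star$. Then $|\beta_\star|=1$, and the moments of $y$ change by $O(n^{-1/2})$.

Put $P=I-uu^\top$ and
$$b_i=w_i\cdot u,\quad s_i=|Pw_i|,\quad u_i=Pw_i/s_i,\quad u_\star=P\beta_\star/|P\beta_\star|,\quad\bar s_i=\sqrt{1+v^2t_i^2},\quad\varsigma_i=\operatorname{sign}z_i .$$
Let $V$ have rows $u_i$. Then $f_i(x)=F_i(u_i\cdot x,\theta)$, where $F_i(Z,\theta)=\sigma(s_iZ+b_i\theta)/\nu$.

Let $\mu_{ki}(\theta)$ be the coefficients of $F_i(\cdot,\theta)$ in the orthonormal Hermite basis. Let $\mu_{k\star}(\theta)$ be those of the teacher as a function of $u_\star\cdot x$. Put $\rho_i=\sum_{k\ge2}\mu_{ki}^2$, $\hat m(\theta)=\mathbb E[f\mid\theta]$, $\Sigma_\theta=\operatorname{Cov}(f\mid\theta)$ and $\Sigma=\mathbb Eff^\top$. Mehler's formula gives
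$$(\Sigma_\theta)_{ij}=\sum_{k\ge1}\mu_{ki}\mu_{kj}(u_i\cdot u_j)^k.\tag{7}$$
From now on the initial second layer appears only through $z$, and $a$ denotes a generic vector in $\mathbb R^N$.

We use the Efron–Stein inequality in the form $\operatorname{Var}T\le\sum_j\mathbb E(T-T_j)^2$, where $T_j$ does not depend on the $j$-th independent variable. If deleting any one of $\Theta(n)$ independent variables changes a bounded matrix $R$ by bounded rank, then the bounded differences inequality gives, for deterministic $A$,
$$\operatorname{tr}(AR)-\mathbb E\operatorname{tr}(AR)\prec\sqrt n\,\|A\|.\tag{8}$$

## Appendix B. Basic Lemmas

**Lemma B.1.** *Let $x$ be standard Gaussian or uniform on the sphere of radius $\sqrt d$. Let $T$ have $O(n)$ rows $T_i$, with $|T_i|\in[1/2,2]$ and $\|T\|\prec1$. Suppose each $G_i:\mathbb R\to\mathbb R$ has Lipschitz constant or total variation $O_\prec(1)$. Let $\xi$ be the centered version of $(G_i(T_i\cdot x))_i$. For deterministic $A$ with $\|A\|\le1$,*
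$$|A\xi|-(\mathbb E|A\xi|^2)^{1/2}\prec n^{1/3},\qquad\xi^\top A\xi-\mathbb E\xi^\top A\xi\prec n^{5/6}.$$
*If $x$ is Gaussian and $|T_i|=1$, then $\|\operatorname{Cov}\xi\|\le\|T\|^2\max_i\operatorname{Var}\xi_i$.*

*Proof.* A function of bounded variation is a difference of bounded increasing functions. An increasing $G$ lies between its averages $G^-$ and $G^+$ over windows of length $n^{-1/3}$ to the left and to the right. These are $O_\prec(n^{1/3})$-Lipschitz. Also $\mathbb E(G^+-G^-)^2\prec n^{-1/3}$, because $T_i\cdot x$ has bounded density.

By Lipschitz concentration, the vector of gaps $G_i^+-G_i^-$ has norm $O_\prec(n^{1/3})$. So $\xi$ is within $O_\prec(n^{1/3})$ of an $O_\prec(n^{1/3})$-Lipschitz function of $x$, and the first bound follows. For the second, write the symmetric part of $A$ as a difference of positive matrices.

The last claim follows from Mehler's formula and Schur's bound $\|(TT^\top)^{\circ k}\|\le\|T\|^2$. ∎

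**Lemma B.2.** *Let $G$ be bounded and measurable, and let $w$ be uniform on the unit sphere. For $X$ in an overwhelming event, $G(Xw)-\mathbb E_wG(Xw)$ is an $O(1)$-subgaussian vector.*

*Proof.* Split the rows of $X$ into $O(1)$ blocks of at most $d/4$ rows. It suffices to treat one block, whose singular values lie in $[\sqrt d/4,2\sqrt d]$.

The projection of $\sqrt d\,w$ onto $k\le d/4$ dimensions has density proportional to $(1-|x|^2/d)_+^{(d-k-2)/2}$. By Stirling's formula this is at most a constant times the Gaussian density. A subgaussian tail about any constant implies one about the mean, so we may take $w\sim\mathsf N(0,I/d)$.

The block of $Xw$ is then $\xi/4+\xi'$, where $\xi$ is standard Gaussian and $\xi'$ is an independent Gaussian vector of bounded covariance. For a unit vector $e$, Hoeffding's inequality applies to $e\cdot G(\xi/4+\xi')$ given $\xi'$. The conditional mean is an $O(1)$-Lipschitz function of $\xi'$, so it is subgaussian too. ∎

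**Lemma B.3.** *Let $\hat S$ be the empirical second-moment matrix of $\Theta(n)$ i.i.d. vectors $\xi$ of dimension $O(n)$ with $|\xi|^2\prec n$. Let $S=\mathbb E\xi\xi^\top$. For every $\epsilon>0$, overwhelmingly, $\pm(\hat S-S)\preceq(S+n^\epsilon I)/2$.*

*Proof.* After a negligible truncation, the vectors $(S+n^\epsilon I)^{-1/2}\xi$ have squared norm at most $n^{1-\epsilon/2}$ and second moment at most $I$. By the matrix Bernstein inequality, their empirical second moment deviates by $1/4$ with probability at most $Cn\exp(-cn^{\epsilon/2})$. ∎

Call a centered random vector $\delta\in\mathbb R^d$ *regular* if
$$e\cdot\delta\prec n^{-1/2},\qquad\delta^\top A\delta-\mathbb E\delta^\top A\delta\prec n^{-c},$$
uniformly over deterministic $|e|\le1$ and $\|A\|\le1$. A uniform unit vector is regular.

**Lemma B.4.** *Take $\Theta(n)$ i.i.d. regular vectors $\delta_i$ with covariance $S$. Let $O_{ij}=(\delta_i\cdot\delta_j)^2\mathbf 1_{i\ne j}$ and $o_i=\delta_i^\top S\delta_i-\frac12\operatorname{tr}S^2$. Then $|o|\prec n^{-1/2}$, and with probability $1-o(1)$,*
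$$\|O-\mathbf 1o^\top-o\mathbf 1^\top\|\le n^{-c}.$$
*For uniform unit vectors, $\mathbf 1o^\top+o\mathbf 1^\top=\mathbf 1\mathbf 1^\top/d$.*

*Proof.* Since $\|S\|\prec1/n$, we have $o_i\prec1/n$. Off the diagonal, the matrix in question has entries
$$K_{ij}=\langle\delta_i\delta_i^\top-S,\ \delta_j\delta_j^\top-S\rangle\prec1/n.$$
Set $K_{ii}=0$, and let $\mathcal C$ be the covariance operator of $\delta\delta^\top$. Separating the cycles with four distinct indices gives
$$\mathbb E\operatorname{tr}K^4\le Cn^4\operatorname{tr}\mathcal C^4+O_\prec(1/n),\qquad\operatorname{tr}\mathcal C^2=\mathbb EK_{12}^2\prec n^{-2}.$$
Let $A$ be symmetric with $\|A\|_F=1$. Split its spectrum at absolute value $s$. The large part has nuclear norm at most $1/s$. So the standard deviation of $\delta^\top A\delta$ is $O_\prec(1/(ns)+sn^{-c})$. Taking $s=n^{(c-1)/2}$ gives $\|\mathcal C\|\prec n^{-1-c}$. Hence $\mathbb E\operatorname{tr}K^4\prec n^{-2c}+n^{-1}$, and Markov's inequality finishes the proof. ∎

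## Appendix C. The Updated Weights

Using the first batch, define
$$\mathbf H=\frac1n\sum_jy_jx_jx_j^\top,\qquad\mathbf S=\frac1n\sum_jy_j^2x_jx_j^\top,\qquad\mathbf C=\frac{4c_2^2\,\mathbf H^2+\frac dn(\operatorname{Var}\sigma'(Z)-4c_2^2)\,\mathbf S}{v^2}.$$
Let $g(w)=X^\top(y\circ\sigma'(Xw))/n$ and $\delta_i=g(w_{0i})-\mathbb E_wg(w)$.

**Lemma C.1.** *(a) Given $(X,y)$, the $\delta_i$ are i.i.d. and regular. Moreover*
$$g_i=c_1\beta+\delta_i+\bar\delta+\delta_i',$$
*where $|\bar\delta|\prec n^{-1/2}$ and the matrix with rows $\delta'_i$ has norm $O_\prec(n^{-1/2})$.*

*(b) $\|P(d\operatorname{Cov}(\delta_1\mid X,y)-v^2\mathbf C)P\|\to_P0$.*

*(c) We have $u\cdot\beta_\star\to_P\varrho$. Let $\epsilon_i$ be the largest of $|g_i\cdot u-b|$, $\big||g_i|^2-b^2-v^2\big|$, $|w_{0i}\cdot g_i|$ and $|w_{0i}\cdot u|$. Then $\epsilon_i\prec n^{-1/2}$ and $\sum_i(1+z_i^2)\epsilon_i^2=O_{\mathbb P}(1)$.*

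*Proof.* (a) We have $\|X^\top\operatorname{diag}(y)\|\prec\sqrt n$, so regularity follows from Lemmas B.1 and B.2. The decomposition holds with
$$\bar\delta=\tfrac1nX^\top\big(y\circ(\mathbb E_w\sigma'(Xw)-c_1)-c_1\hat y_0\big),\qquad\delta_i'=-\tfrac1nX^\top\big(\hat y_0\circ(\sigma'(Xw_{0i})-c_1)\big).$$
The entries of $\hat y_0$ are Gaussian given $(X,W_0)$ and are $O_\prec(n^{-1/2})$. The entries of $\mathbb E_w\sigma'(Xw)-c_1$ obey the same bound, because the law of $x_j\cdot w$ is within $O_\prec(n^{-1/2})$ of $\mathsf N(0,1)$ in total variation. Finally, $\|\sigma'(XW_0^\top)-c_1\|\prec\sqrt n$ by Lemmas B.1 and B.3, applied given $W_0$.

(b) Let $l_j=|x_j|/\sqrt d$, and let $\kappa_{jk}$ be the cosine between $x_j$ and $x_k$. For $j\neq k$, the covariance of $\sigma'(x_j\cdot w)$ and $\sigma'(x_k\cdot w)$ is a function $\Psi_d(\kappa_{jk},l_j,l_k)$. Let $\Psi_\infty$ be its analogue for Gaussian $w$.

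The two-dimensional marginal density of $\sqrt d\,w$ and its gradient differ from the Gaussian ones by $O(1/d)$ in $L^1((1+|x|)dx)$. After a linear change of variables, the parameters enter only through the density. Hence $\Psi_d-\Psi_\infty$ and its gradient are $O(1/d)$ near $(0,1,1)$. Mehler's formula for $\Psi_\infty$ now gives
$$\Psi_d=e(l_j)e(l_k)\kappa_{jk}+C'\kappa_{jk}^2+C_d+O_\prec(n^{-3/2}),$$
where $e(l)=2c_2+O(|l-1|)$, $C'$ is a constant and $C_d=O(1/d)$. The variances are $\operatorname{Var}\sigma'(Z)+O_\prec(n^{-1/2})$. By Lemma B.4, up to $O(n^{-c})$ in operator norm,
$$\operatorname{Cov}_w\sigma'(Xw)=4c_2^2XX^\top/d+(\operatorname{Var}\sigma'(Z)-4c_2^2)I+O(1/d)\mathbf 1\mathbf 1^\top.$$
Multiply by $\sqrt d\,X^\top\operatorname{diag}(y)/n$ on the left and by its transpose on the right. The last term becomes a multiple of $\beta\beta^\top$, which $P$ removes.

(c) Fix $w=w_{0i}$. For $G\in\{1,\sigma'\}$ put $g_G=\frac1n\sum_jy_jG(x_j\cdot w)x_j$. Its component in $\operatorname{span}(w,\beta_\star)$ is an average of i.i.d. subexponential vectors with mean $c_{\star,1}\mathbb EG(Z)\beta_\star+O(|w\cdot\beta_\star|+n^{-1/2})$. Given the labels and the coordinates in this plane, the orthogonal components of $g_G$ and $g_{G'}$ are jointly Gaussian. Their cross-covariance is $n^{-2}\sum_jy_j^2(GG')(x_j\cdot w)I_{d-2}$. Therefore the differences
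$$g_G\cdot g_{G'}-c_{\star,1}^2\,\mathbb EG\,\mathbb EG'-\tfrac dn\mathbb Ey^2\,\mathbb E[GG'],\qquad g_G\cdot\beta_\star-c_{\star,1}\mathbb EG,\qquad g_G\cdot w$$
have every $L^p$ norm $O(n^{-1/2})$. This proves (c) with $g(w_{0i})$, which is independent of $z_i$, in place of $g_i$. Finally $|g_i-g(w_{0i})|\le C\|X\||\hat y_0|/n$, which is both $O_\prec(n^{-1/2})$ and $O_{\mathbb P}(n^{-1/2})$. ∎

**Lemma C.2.** *(a) We have $s_i=\bar s_i(1+O(\epsilon_i))$, $b_i=t_ib+O(\bar s_i\epsilon_i)$ and $\|V\|\prec1$. For $i\ne j$, both $u_i\cdot u_j$ and $u_i\cdot u_\star$ are $O_\prec(n^{-1/2})$.*

*(b) Lemma B.1 applies to $f$ given $(W,\theta)$. Also $|f|^2\prec n$, and uniformly in $\theta$, $\|\Sigma_\theta\|\prec1$ and $\operatorname{tr}\Sigma_\theta\le Cn$.*

*(c) We have $\hat m_i-m(t_i,\cdot)/\nu\prec n^{-1/2}$ and $\sum_i\|\hat m_i-m(t_i,\cdot)/\nu\|_{H^1}^2=O_{\mathbb P}(1)$, where $H^1$ is the Gaussian Sobolev space. For each $\epsilon>0$, the Hermite series of $m(t_i,\cdot)/\nu$ beyond degree $n^\epsilon$ has $L^2$ norm $O_\prec(n^{-2})$.*

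*(d) If $\alpha<1/2$, then*
$$\hat m_i(\theta)=c_1(w_{0i}\cdot u)\theta+\sum_{k=1}^{\ell+1}c_kt_i^kp_k(\theta)+O_\prec(n^{-1/2-c}).$$

*Proof.* (a) The first two claims follow by expanding $w_i=w_{0i}+t_ig_i$. For the others, write
$$u_i=s_i^{-1}Pw_{0i}+(t_i/s_i)P(\delta_i+\bar\delta+\delta_i').\tag{9}$$
The coefficients are bounded, and the pairs $(w_{0i},\delta_i)$ are independent given $(X,y)$. Now use regularity and Lemma B.3.

(b) If $\gamma=1$, then $F_i(\cdot,\theta)$ is $C(1+|z_i|)$-Lipschitz. If $\gamma=0$, it has bounded variation. Apply Lemma B.1.

(c) Let
$$\mathfrak m(s,b',\theta)=\int\sigma(x)\,s^{-1}\Phi'\big((x-b'\theta)/s\big)\,dx.$$
Then $\nu\hat m_i=\mathfrak m(s_i,b_i,\cdot)$ and $m(t_i,\cdot)=\mathfrak m(\bar s_i,t_ib,\cdot)$. Suppose $s\ge1/2$ and $|b'|\le Cs$. Differentiating the density shows that any derivative of order $k$ in $(s,b')$, and of any fixed order in $\theta$, is $O(s^{\gamma-k})$. By (a), the difference $\hat m_i-m(t_i,\cdot)/\nu$ and its $\theta$-derivative are $O((1+|z_i|)\epsilon_i)$. The bounds on all $\theta$-derivatives give the Hermite tail estimate.

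(d) Here $b_i=w_{0i}\cdot u+t_ib+O_\prec(\tau n^{-1/2})$ and $s_i=\bar s_i+O_\prec(\tau n^{-1/2})$. Also $\partial_{b'}\mathfrak m(\bar s_i,t_ib,\theta)=c_1\theta+O_\prec(\tau)$. Hence
$$\hat m_i=c_1(w_{0i}\cdot u)\theta+m(t_i,\theta)+O_\prec(\tau n^{-1/2}).$$
The function $\bar\sigma(x)=\mathbb E\sigma(Z+x)$ has bounded derivatives of all positive orders and Taylor coefficients $c_k$. Expand $m(t_i,\theta)=\mathbb E[\bar\sigma(t_iU)\mid\theta]$ and use $\tau^{\ell+2}\le n^{-1/2-c}$. ∎

**Lemma C.3.** *(a) Each $\hat m_i$ lies in $\mathcal M$, and the closed span of $\{m(t,\cdot):t\in\mathbb R\}$ is $\mathcal M$.*

*(b) Let $1/2\le\alpha<3/2$, $p\in\mathcal M$ and $\epsilon>0$. With probability $1-o(1)$ there is $a^p$ with $|a^p|\le C_{p,\epsilon}\sqrt{\tau/N}$ such that*
$$\Big\|\sum_ia_i^pm(t_i,\cdot)-p\Big\|_{L^2}\le\epsilon,\qquad|Ma^p-p(\tilde\theta)|\le\epsilon\sqrt n.$$

*Proof.* (a) The odd and even parts of $\mathfrak m(s,b',\cdot)$ come from those of $\sigma$, so it lies in $\mathcal M$.

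Conversely, let $p\in\mathcal M$ be orthogonal to every $m(t,\cdot)$, and put $\tilde p(U)=\mathbb E[p(\theta)\mid U]$. The map $p\mapsto\tilde p$ multiplies each Hermite coefficient by a non-zero number, so it is injective and preserves parity. We have $\mathbb E[\bar\sigma(tU)\tilde p(U)]=0$ for all $t$. Comparing $t$ with $-t$, this holds separately for the odd parts and for the even parts.

If the odd part of $\sigma$ is linear, then the odd part of $p$ is linear and must vanish. If $\sigma$ is odd, then $p$ has no even part. In each remaining case, let $A$ be the second derivative of the relevant part of $\bar\sigma$. It is non-zero and $O((1+|x|)^{-2})$. Let $B$ be the relevant part of $\tilde p$ times the density of $U$. Differentiating twice gives $\int_0^\infty A(tx)x^2B(x)\,dx=0$ for $t>0$. Integrating against $t^{s-1}$ gives
$$\int_0^\infty A(t)t^{s-1}dt\ \int_0^\infty x^{2-s}B(x)\,dx=0,\qquad0<\operatorname{Re}s<2 .$$
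Both factors are analytic, and the first is not identically zero. Uniqueness of the Mellin transform gives $B=0$. Hence $p=0$.

(b) Approximate $p$ by a finite sum $\sum_j\kappa_jm(t^{(j)},\cdot)$. Take short disjoint intervals around the $t^{(j)}$. The $j$-th interval contains $N_j\asymp N/\tau\to\infty$ of the $t_i$. Set $a_i^p=\kappa_j/N_j$ for those $i$, and $a_i^p=0$ otherwise. Conclude with $|m(t,\theta)-m(t',\theta)|\le C|t-t'|(1+|\theta|)$ and the law of large numbers. ∎

We now compare each neuron with an idealized one. For $\alpha<1/2$ let $\zeta_i=1$, $u_i^\circ=Pw_{0i}$ and $\tilde u_i=u_i$. For $\alpha>1/2$ let
$$\zeta_i=|z_i|^\gamma,\qquad u_i^\circ=\varsigma_iP\delta_i/v,\qquad\tilde u_i=u_i-\varsigma_iP\bar\delta/v .$$
Let $V^\circ$ have rows $u_i^\circ$. Put $F_i^\circ=\zeta_iF^\circ(Z,\varsigma_i\theta)$ and $\mu_i^\circ=\zeta_i(\mu_{\rm e}+\varsigma_i\mu_{\rm o})$. Call $a$ *admissible* if $|a|+\|a\cdot\hat m\|_{L^2}\le C$, for an arbitrary fixed $C$.

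**Lemma C.4.** *Let $\alpha\ne1/2$.*

*(a) $\sum_i\mathbb E_Z(F_i-F_i^\circ)^2+\|V-V^\circ\|_F^2\prec n^{1-c}$.*

*(b) The matrix $\Delta(\theta)$ with rows $\mu_{1i}\tilde u_i-\mu_i^\circ u_i^\circ$ has the form*
$$\operatorname{diag}(e)V^\circ+\operatorname{diag}(e')W_0P+E,\qquad|e|+|e'|\prec n^{1/2-c},\quad\|E\|\prec n^{-c}.$$
*For $\alpha<1/2$ we may take $e=e'=0$.*

*(c) Uniformly over admissible $a$, we have $a\cdot\hat m(\theta)\prec n^{1/2-c}$. For $\alpha>1/2$, the same bound holds for $\sum_ia_i\varsigma_i\mu_{1i}$ and $\sum_ia_i\mu_{2i}$.*

*Proof.* For $\alpha<1/2$ we have $\|F_i-\sigma\|_{L^2}\prec\tau$ and, by (9), $\|V-V^\circ\|\prec\tau$. All claims follow.

Let $\alpha>1/2$. Bernstein's inequality gives $\sum_is_i^{-1}\prec1+N/\tau\prec n^{1-c}$. By Lemma C.2(a),
$$\big|v|t_i|/s_i-1\big|+|b_i/s_i-\varsigma_ir|\prec s_i^{-2}+n^{-1/2}.\tag{10}$$
If $\gamma=1$, then $\sigma-\sigma_\infty$ is bounded and $\sigma_\infty$ is Lipschitz and homogeneous. So $\|F_i-F_i^\circ\|_{L^2}\prec\tau^{-1}+n^{-1/2}$. If $\gamma=0$, replacing $\sigma$ by $\sigma_\infty$ costs $O(1/s_i)$ in mean square. Moving the threshold of the sign then costs $O(|b_i/s_i-\varsigma_ir|)$. This proves the first part of (a). The rest of (a), and (b), follow by inserting (10) into (9).

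For (c), let $m^\circ=\mathbb E_ZF^\circ$ and $T(\theta)=\sum_ia_i\zeta_im^\circ(\varsigma_i\theta)$. By (a), $T-a\cdot\hat m\prec n^{1/2-c}$, so $\|T\|_{L^2}\prec n^{1/2-c}$. The function $T$ is a combination of the even and odd parts of $m^\circ$. Hence $T,T',T''\prec n^{1/2-c}$ pointwise. Gaussian integration by parts and (a) give
$$T'=r\sum_ia_i\varsigma_i\mu_{1i}+O_\prec(n^{1/2-c}),\qquad T''=\sqrt2\,r^2\sum_ia_i\mu_{2i}+O_\prec(n^{1/2-c}).\qquad∎$$

## Appendix D. Proofs of Theorems 3.1 and 3.2

**Theorem 3.1(a).** The rows $f(\tilde x_j)-\hat m(\tilde\theta_j)$ have second moment $\mathbb E\Sigma_\theta$. By Lemmas C.2(b) and B.3, they form a matrix $\tilde F$ with $\|\tilde F\|\prec\sqrt n$. By Lemma C.2(c), $\|(F-M)/\nu-\tilde F\|_F\prec\sqrt n$. This proves the first bound.

The functions $\sigma(s\,\cdot)/s^\gamma$ for $s\ge1/2$, together with $\sigma_\infty$, form a compact family of non-constant functions. So $\operatorname{Var}(f_i\mid\theta)\ge c$ when $|\theta|\le1\le|z_i|\le2$. Lemma B.1 then gives $\|\tilde F\|_F^2\ge cn^2$.

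By the Hermite tail estimate, $M$ is within $o_{\mathbb P}(\nu)$ in Frobenius norm of a matrix $M_0$ of rank less than $n^\epsilon$. Thus $\|F-M_0\|\prec\nu\sqrt n$ and $\|F-M_0\|_F^2\ge c\nu^2n^2$. The top $2n^{1-\epsilon}$ singular values of $F-M_0$ carry a negligible part of its Frobenius norm, so each of them is at least $c\nu\sqrt n$. Weyl's inequalities give the upper bound for $k\ge n^\epsilon$ and the lower bound for all $k\le n^{1-\epsilon}$.

**Theorem 3.1(c).** Let $\xi=\sigma(Wx)-\sigma(W_0x)$, so that $|\xi|^2\prec n\tau^2$. For a unit vector $e$, the Gaussian Poincaré inequality gives
$$\mathbb E\operatorname{Var}(e\cdot\xi\mid\theta)\le C\|(W-W_0)P\|^2+2\|W_0\|^2\max_i\mathbb E\big(\sigma'(w_i\cdot x)-\sigma'(w_{0i}\cdot x)\big)^2 .$$
The first term is $O_\prec(\tau^2)$. The second is $O_\prec(\tau)$, because $\sigma'$ has bounded variation and $(w_i-w_{0i})\cdot x\prec\tau$. Apply Lemma B.3 to $(\xi-\mathbb E[\xi\mid\theta])/\sqrt\tau$. It shows that $F-F_0$ differs from its conditional mean by $O_\prec(\sqrt{\tau n})$. That mean is given by Lemma C.2(d) and the expansion $\mathbb E[\sigma(w_{0i}\cdot x)\mid\theta]=c_1(w_{0i}\cdot u)\theta+O_\prec(1/n)$.

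**Theorem 3.1(b).** Consider a finite sum $\sum_k\kappa_kG_k(\tilde\theta)G'_k(z)^\top$ in which both families of functions are linearly independent. By the law of large numbers, both normalized Gram matrices are well conditioned. So its non-zero singular values have the orders $n|\kappa_k|$. With (c) and the lower bound in (a), this settles $\alpha<1/2$.

For $\alpha\ge1/2$, write
$$m(t,\theta)=A_0tb\theta+A_1|t|\,\mathbb E[|U|\mid\theta]+B_0+B_1\operatorname{sign}(t)\,\mathbb E[\operatorname{sign}U\mid\theta]+K(t,\theta),$$
where $K(t,\theta)=\mathbb E[(\bar\sigma-\sigma_0)(tU)\mid\theta]$. The first four terms form a sum of the above type, with scales $n\tau$ and $n$. The function $\bar\sigma-\sigma_0$ is bounded and integrable, and $U$ has bounded conditional density. Hence $|K(t,\theta)|\le C/(1+|t|)$, and the corresponding matrix satisfies
$$\|K\|_F^2=O_{\mathbb P}(n^2/\tau).\tag{11}$$
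For $\alpha<3/2$, this holds with a fixed constant and probability $1-o(1)$. It gives all the upper bounds on $\mathrm{sv}_k(M)$. For $\alpha>1/2$ it also gives the lower bounds at the scales $n\tau$ and $n$.

For $1/2\le\alpha<3/2$, apply Lemma C.3(b) to $k$ orthonormal functions in $\mathcal M$. This gives an $N\times k$ matrix $A$ with $\|A\|\le C\sqrt{\tau/N}$ and $\mathrm{sv}_k(MA)\ge\sqrt n/2$. So $\mathrm{sv}_k(M)\ge cn/\sqrt\tau$.

Part (a) transfers these bounds to $F$. Finally, $n/\sqrt\tau\gg\nu\sqrt n$ is equivalent to $\alpha<\alpha_c$.

**Theorem 3.2.** In part (b), $F$ is the sum of its spike terms and a matrix whose norm is of smaller order than the least spike. Wedin's $\sin\Theta$ theorem gives the claim.

For part (a), take $a^p$ from Lemma C.3(b) with accuracy $\epsilon/3$. Since $\alpha<\alpha_c$, we have $|(F-M)a^p|\prec\nu\sqrt\tau\le n^{1/2-c}$. By (11), the component of $Fa^p$ outside the top $k$ left singular vectors has norm at most
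$$\mathrm{sv}_{k+1}(F)\,|a^p|\le C\sqrt{n/(k-3)}+o(\sqrt n).$$
Take $k$ large. ∎

## Appendix E. The Idealized Problem

Let $\mathbf C_n=d\operatorname{Cov}(u_1^\circ\mid X,y)$. Then $\|\mathbf C_n\|\prec1$ and $\operatorname{tr}\mathbf C_n/d\to1$.

**Lemma E.1.** *Equation (1) has a unique solution with the stated properties. Locally uniformly in $x>0$,*
$$\tfrac1d\operatorname{tr}(I+x\mathbf C_n)^{-1}\to_P1-xD(x),\qquad u_\star^\top(I+x\mathbf C_n)^{-1}u_\star\to_P1-xD_\star(x).$$

*Proof.* For $\alpha<1/2$ we have $\mathbf C_n=P$. For $\alpha>1/2$, Lemma C.1(b) lets us replace $\mathbf C_n$ by $P\mathbf CP$. Put
$$\mathbf L=I_{2d}+\frac1n\sum_jY_j\otimes x_jx_j^\top,\qquad\langle e,e'\rangle=(I_2\otimes e)^\top\mathbf L^{-1}(I_2\otimes e'),$$
where $Y_j$ is $Y$ evaluated at $y_j$. The symmetric part of $\mathbf L$ is at least $I$, so $\|\mathbf L^{-1}\|\le1$. The upper-left block of $\mathbf L^{-1}$ is $R=(I+x\mathbf C)^{-1}$. Let $\Gamma_n$ be the $2\times2$ matrix of expected normalized block traces of $\mathbf L^{-1}$.

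A subscript $-$ means that sample 1 is deleted. Woodbury's identity gives
$$\langle x_1,e\rangle=\Omega_n\langle x_1,e\rangle_-,\qquad\Omega_n=\big(I+\tfrac1n\langle x_1,x_1\rangle_-Y_1\big)^{-1}=I-\tfrac1n\langle x_1,x_1\rangle Y_1,$$
together with the mirror identity for $\langle e,x_1\rangle$. In particular, $\|\Omega_n\|\le1+|x_1|^2\|Y_1\|/n$. Along a subsequence with $\Gamma_n\to\Gamma$, (8) and concentration of Gaussian quadratic forms give $\Omega_n\to\Omega$ in every $L^p$.

For $e,e'\in\{\beta_\star,\beta\}$, deleting a sample from both $\mathbf L$ and $\beta$ changes $\langle e,e'\rangle$ by $O_\prec(1/n)$. These forms therefore concentrate, by Efron–Stein.

Apply block traces, and then the form at $(\beta_\star,\beta_\star)$, to $\mathbf L\mathbf L^{-1}=I$. With $Z=\beta_\star\cdot x_1$ we have $\mathbb E[x_1\mid Z,y_1]=Z\beta_\star$. In the limit,
$$I=\Gamma+\mathbb E[Y\Omega]\Gamma,\qquad I=(I+\mathbb E[Z^2Y\Omega])\langle\beta_\star,\beta_\star\rangle.$$
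Next expand $\beta=\frac1n\sum_jy_jx_j$ in one argument. This gives
$$\langle\beta,\beta_\star\rangle\to\Gamma_1,\qquad\langle\beta_\star,\beta\rangle\to\Gamma_\star\mathbb E[yZ\Omega'].$$
Writing $\beta=\beta_-+y_1x_1/n$ in the second argument gives $\langle\beta,\beta\rangle\to\Gamma_2$.

The blocks of $\mathbf L^{-1}$ are explicit in $R$, $\mathbf H$ and $\sqrt x$. So $\Gamma_n$ is analytic and locally bounded on $\mathbb C\setminus(-\infty,0]$, and it has analytic subsequential limits. Two solutions $\Gamma,\Gamma'$ of (1) with the stated bounds satisfy
$$\|\Gamma-\Gamma'\|\le\phi\,\mathbb E\big[\|Y\|^2(1+\phi\|Y\|)^2\big]\,\|\Gamma-\Gamma'\|.$$
They agree for small $x$, and hence everywhere.

On $u^\perp$, the inverse of $I+xP\mathbf CP$ is $R-R\beta\beta^\top R/(\beta^\top R\beta)$. This matrix annihilates $u$. Its denominator is bounded below, by Jensen's inequality and $\beta^\top\mathbf C\beta=O_{\mathbb P}(1)$. Evaluating it at $u_\star$ gives (2). Local uniformity follows from monotonicity and analyticity. ∎

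Thus $D$ is analytic, $0<D\le1$, and $xD(x)$ is increasing. After division by $\chi$, the right side of (3) decreases from $\infty$ to $0$ with non-zero derivative. So $\chi$ is unique and smooth in $(k_{\rm e},k_{\rm o},k_\rho)$.

Fix a weight $\omega$, and define
$$\mathcal K_n(\omega)(\theta)=\tfrac1n\operatorname{tr}\Big[\Sigma_\theta\big(\lambda I+\mathbb E[\omega ff^\top]\big)^{-1}\Big].$$
Let $\lambda_i=\lambda+k_\rho\zeta_i^2$, and let
$$\xi_i=\zeta_i\big(\sqrt{k_{\rm e}}\,u_i^\circ,\ \varsigma_i\sqrt{k_{\rm o}}\,u_i^\circ\big),\qquad\xi_\star=\big(q_lu_\star/\sqrt{k_l}\big)_l .$$
Here $q_l=\mathbb E[\omega\mu_{1\star}\mu_l]$, which converges to the $q_l$ of Section 4.2. Let $\Xi$ have rows $\xi_i$, and put
$$J^\circ(a)=|\xi_\star-\Xi^\top a|^2-|\xi_\star|^2+\sum_i\lambda_ia_i^2,$$
$$Q^\circ=(\operatorname{diag}(\lambda_i)+\Xi\Xi^\top)^{-1},\qquad G=\Big(I+\sum_i\xi_i\xi_i^\top/\lambda_i\Big)^{-1}.$$
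The minimizer $a^\circ$ of $J^\circ$ satisfies $|a^\circ|\le C$ and $\xi_\star-\Xi^\top a^\circ=G\xi_\star$.

**Lemma E.2.** *(a) $\mathcal K_n(\omega)-\mathcal K(\omega)\to_P0$, uniformly on $|\theta|\le\log n$.*

*(b) $J^\circ(a^\circ)\to_P-\chi\sum_lD_\star(\chi k_l)q_l^2$.*

*(c) The entries $a_i^\circ$, and the inner products of $u_i^\circ$ and $Pw_{0i}$ with each block of $G\xi_\star$, are $O_\prec(n^{-1/2})$.*

*(d) For every unit vector $e$ depending only on $z$, we have $\mathbb E[(e\cdot a^\circ)^2\mid X,y,z]\prec n^{-c}$.*

*Proof.* Condition on $(X,y)$, so that the $\xi_i$ are i.i.d. Let $G_i$ be $G$ without neuron $i$. Let $S$ be block diagonal with blocks $k_l\mathbf C_n$, and put $\Upsilon=\mathbb E\operatorname{tr}(SG)/d$. The symmetry $z\mapsto-z$ shows that the off-diagonal block of $\mathbb EG$ vanishes. Regularity and (8) therefore give
$$\xi_i^\top G_i\xi_i=\zeta_i^2\Upsilon+O_\prec(n^{-c}).\tag{12}$$
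Put
$$\chi_n=\frac Nd\,\mathbb E\frac{\zeta^2}{\lambda+\zeta^2(k_\rho+\Upsilon)},\qquad\bar G=(I+\chi_nS)^{-1}.$$
For unit vectors $e,e'$, the Sherman–Morrison formula gives
$$e^\top(\bar G-G)e'=\sum_i\frac{(e^\top\bar G\xi_i)(\xi_i^\top G_ie')}{\lambda_i+\xi_i^\top G_i\xi_i}-\chi_n\,e^\top\bar GSGe'.$$
Each numerator is $O_\prec(1/n)$, and so is every deterministic unit bilinear form of $G-G_i$. Insert (12) and take expectations. The main terms cancel, and $\|\mathbb EG-\bar G\|\prec n^{-c}$. Bilinear forms of $G$ concentrate by Efron–Stein.

The number $\chi_n$ is bounded above and below. By Lemma E.1, $\Upsilon=\sum_lk_lD(\chi_nk_l)+o(1)$. So every limit point of $\chi_n$ solves (3), and $\chi_n\to\chi$. Since $J^\circ(a^\circ)=-\xi_\star^\top(I-G)\xi_\star$, part (b) follows.

(a) Let
$$\Sigma^\circ_\theta=\operatorname{diag}(\mu_i^\circ)V^\circ V^{\circ\top}\operatorname{diag}(\mu_i^\circ)+\rho(\theta)\operatorname{diag}(\zeta_i^2).$$
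By (7), Lemma C.2(a) and Lemma C.4(a), $\|\Sigma_\theta-\Sigma^\circ_\theta\|_F\prec n^{1/2-c}$. Also $\mathbb E[\omega\hat m\hat m^\top]$ is within $O_\prec(n^{1-c})$ in nuclear norm of a positive matrix of rank at most two. Since $\omega$ is even, $\lambda I+\mathbb E[\omega\Sigma^\circ_\theta]=(Q^\circ)^{-1}$. Hence $\mathcal K_n(\omega)=\operatorname{tr}(\Sigma^\circ_\theta Q^\circ)/n+o(1)$.

Now use $Q^\circ_{ii}=(\lambda_i+\xi_i^\top G_i\xi_i)^{-1}$ and $\Xi^\top Q^\circ\Xi=I-G$. They give $\frac1n\sum_i\zeta_i^2Q^\circ_{ii}\to\phi\chi$. They also show that the $(l,l')$ block of $\Xi^\top Q^\circ\Xi/n$ has limiting trace $\phi\chi k_lD(\chi k_l)\mathbf 1_{l=l'}$. This proves (a).

(c) We have
$$a_i^\circ=\frac{\xi_i^\top G_i\xi_\star}{\lambda_i+\xi_i^\top G_i\xi_i},\qquad G\xi_\star=G_i\xi_\star-a_i^\circ G_i\xi_i.$$
The vector $G_i\xi_\star$ is independent of neuron $i$, so regularity gives the claim.

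(d) Given $z$, the numerator of $a_i^\circ$ has mean zero. By (12), the conditional mean of $a_i^\circ$ is $O_\prec(n^{-1/2-c})$, and that of $e\cdot a^\circ$ is $O_\prec(n^{-c})$. Deleting neuron $i$ changes $e\cdot a^\circ$ by
$$a_i^\circ\big(e_i-e_{-i}^\top Q^\circ_{-i}\Xi_{-i}\xi_i\big)\prec n^{-1/2}(|e_i|+n^{-1/2}),$$
where the subscript $-i$ refers to the problem without that neuron. Efron–Stein bounds the conditional variance by $O_\prec(1/n)$. ∎

## Appendix F. Proof of Theorem 4.1

Condition on the first batch and on $W$. In this appendix, $(f_j,y_j,\theta_j)$ refers to the second batch. For a weight $\pi$ with values in $[1/2,2]$, put $\pi_j=\pi(\theta_j)$ and
$$L(\pi)=\min_a\frac1n\sum_j\pi_j(y_j-a\cdot f_j)^2+\lambda|a|^2,\qquad R=\Big(\lambda I+\frac1n\sum_j\pi_jf_jf_j^\top\Big)^{-1}.$$
Let $\hat a$ be the minimizer and $\hat e_j=y_j-\hat a\cdot f_j$. A subscript $-$ means that sample 1 is deleted. With $e_-=y_1-\hat a_-\cdot f_1$ and $\mathrm{lev}=f_1^\top R_-f_1/n$,
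$$\hat e_1=\frac{e_-}{1+\pi_1\mathrm{lev}},\qquad\hat a-\hat a_-=\frac{\pi_1\hat e_1}nR_-f_1,\qquad L-L_-=\frac{\pi_1\hat e_1e_-}n.\tag{13}$$

**Step 1: the leverage.** Lemma B.3 gives
$$\|R_-^{1/2}(\Sigma+I)R_-^{1/2}\|\prec1.\tag{14}$$
Vectors with $a^\top(\Sigma+I)a\le1$ are admissible. So Lemma C.4(c) and (14) give $\hat m^\top R_-\hat m\prec n^{1-c}$. By Lemma B.1 and (8),
$$\mathrm{lev}=\kappa_n(\theta_1)+O_\prec(n^{-c}),\qquad\kappa_n(\theta):=\tfrac1n\operatorname{tr}(\Sigma_\theta\,\mathbb ER)\le C.$$

Put $\omega_n=\pi/(1+\pi\kappa_n)$, $S=\mathbb E[\omega_nff^\top]$ and $Q=(\lambda I+S)^{-1}$. For deterministic $A$ with $\|A\|\prec1$, the resolvent identity gives
$$\mathbb E\operatorname{tr}A(Q-R)=\mathbb E\frac{\pi_1f_1^\top QAR_-f_1}{1+\pi_1\mathrm{lev}}-\mathbb E\operatorname{tr}(ARSQ).$$
Replacing $\mathrm{lev}$ by $\kappa_n(\theta_1)$ costs $O_\prec(n^{1-c})$. What remains is $\mathbb E\operatorname{tr}(A(R_--R)SQ)$. This is $O_\prec(1)$, because $\|SQ\|\le1$ and $R_--R$ has rank one. Taking $A=\Sigma_\theta$ shows that $\omega_n$ satisfies
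$$1/\omega=1/\pi+\mathcal K_n(\omega)+o(1)\quad\text{uniformly on }|\theta|\le\log n.\tag{15}$$

**Step 2: the fixed point.** The map $\mathcal K_n$ is defined for functions that need not be even. It reverses order, and $\mathcal K_n(\omega/\varpi)\le\varpi\mathcal K_n(\omega)$ for $\varpi\ge1$. By Lemma E.2(a), $\mathcal K$ has the same two properties.

Let $\omega,\omega'$ be bounded above and below and satisfy (15). Let $\varpi$ be the supremum of $\omega/\omega'$ and $\omega'/\omega$ on $|\theta|\le\log n$. Larger $|\theta|$ contribute negligibly to $\mathcal K_n$. Hence
$$\omega/\omega'\le1+(\varpi-1)\,\omega\mathcal K_n(\omega)+o(1)\le1+(1-c)(\varpi-1)+o(1).$$
The same holds with the roles exchanged, so $\varpi\to1$. Consequently, if a weight $\omega$ solves $1/\omega=1/\pi+\mathcal K(\omega)$, then overwhelmingly
$$\frac{\pi_1}{1+\pi_1\mathrm{lev}}=\omega(\theta_1)+o(1).\tag{16}$$

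This argument also gives uniqueness in the first equation of (4). For existence, iterate that equation from $\omega=1$. The iterates decrease and are bounded below.

Write $\mathcal K'$ for the derivative of $\mathcal K$ at the solution. The operator $-\omega^2\mathcal K'$ is positive, and
$$-\omega^2\mathcal K'[\omega]\le\omega^2\mathcal K(\omega)=(1-\omega)\omega.$$
So it is a contraction in the norm $\sup|h/\omega|$. This gives a unique $h$, with
$$0<h/\omega\le(1+\sup\mathcal K(\omega))^2.\tag{17}$$

**Step 3: the expected training error.** Let $\omega,\pi$ be as in (16). Let $\bar a$ attain $P_n(\omega)$, and put $\bar e=y-\bar a\cdot f$. The first-order conditions of the two problems give
$$\mathbb E[\omega\bar ef]=\lambda\bar a,\qquad P_n(\omega)=\mathbb E[\omega\bar ey],\qquad L(\pi)=\frac1n\sum_j\pi_j\hat e_j\bar e_j+\lambda\bar a\cdot\hat a.$$
We have $\mathbb E\hat e_1^2\le C$. Since the leverage is overwhelmingly bounded, $\mathbb Ee_-^2\le C$. By (13), (16) and the independence of $\hat a_-$ from sample 1,
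$$\mathbb E[\pi_1\hat e_1\bar e_1]=\mathbb E[\omega(\theta_1)e_-\bar e_1]+o(1)=P_n(\omega)-\lambda\bar a\cdot\mathbb E\hat a_-+o(1).$$
Since $\mathbb E|\hat a-\hat a_-|\to0$, we obtain
$$\mathbb EL(\pi)=P_n(\omega)+o(1).\tag{18}$$

**Step 4: concentration.** Take $\pi=1$. We have $\hat a_-^\top R_-^{-1}\hat a_-\prec1$. So (14), Lemma C.4(c) and Lemma B.1 give $e_-\prec n^{1/2-c}$. Hence $\mathbb Ee_-^4\prec n^{1-2c}$. By (13) and Efron–Stein, $\operatorname{Var}L\le\mathbb Ee_-^4/n\to0$.

Let $T(a)=\mathbb E_{x,y}(y-a\cdot f)^2$ and $p=\mathbb E_{x,y}[(y-\hat a_-\cdot f)f]$. Then
$$T(\hat a)-T(\hat a_-)=-\frac{2\hat e_1}np^\top R_-f_1+\frac{\hat e_1^2}{n^2}f_1^\top R_-\Sigma R_-f_1.$$
We can write $p=\Sigma^{1/2}p'$ with $|p'|^2\le T(\hat a_-)\prec1$. By (14), $\mathbb E(p^\top R_-f_1)^2\prec1$ and $f_1^\top R_-\Sigma R_-f_1\prec n$. So the displayed difference has second moment $O_\prec(n^{-1-2c})$. It follows that $\operatorname{Var}\mathcal L_{\rm te}\to0$ and
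$$\mathbb E\mathcal L_{\rm te}=\mathbb Ee_-^2+o(1)=\mathbb E[\hat e_1^2/\omega(\theta_1)^2]+o(1).\tag{19}$$

**Step 5: the test error.** Let $\omega,h$ solve (4). For small $s$ of either sign, define $\pi^{(s)}$ by
$$1/\pi^{(s)}=1/(\omega+sh)-\mathcal K(\omega+sh).$$
By (4), $\pi^{(s)}=1+s/\omega^2+O(s^2)$. Evaluate the objective of $L(\pi^{(s)})$ at the minimizer for $\pi=1$. With (18) and (19), this gives
$$P_n(\omega+sh)-P_n(\omega)\le s\,\mathbb E\mathcal L_{\rm te}+Cs^2+o(1).$$
On the other hand, the objective of $P_n(\omega+sh)$ at $\bar a+a$ equals
$$P_n(\omega)+s\mathbb E[h\bar e^2]-2s\mathbb E[h\bar e\,a\cdot f]+\mathbb E[(\omega+sh)(a\cdot f)^2]+\lambda|a|^2.$$
Minimizing over $a$ gives, uniformly in $n$,
$$P_n(\omega+sh)=P_n(\omega)+s\,\mathbb E[h\bar e^2]+O(s^2).\tag{20}$$
Compare the two expressions for both signs of $s$, and let $s\to0$. This yields $\mathbb E\mathcal L_{\rm te}=\mathbb E[h\bar e^2]+o(1)$. ∎

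## Appendix G. Proof of Theorem 4.2

By Theorem 4.1 and (20), it suffices to prove $P_n(\omega)\to_P\mathcal P(\omega)$ for each weight $\omega$. For $\alpha<1/2$, constant weights suffice. Let $J(a)$ be the objective of $P_n(\omega)$. Its minimizer is admissible.

### G.1 Splitting the objective

Define
$$J_1(a)=\mathbb E\,\omega\Big[\Big|\mu_{1\star}u_\star-\sum_ia_i\mu_{1i}\tilde u_i\Big|^2-\mu_{1\star}^2\Big]+\sum_i(\lambda+\mathbb E[\omega\rho_i])a_i^2.$$
We claim that, uniformly over admissible $a$,
$$J(a)=\mathbb E[\omega(y-a\cdot\hat m)^2]+J_1(a)+\mathbf 1_{\alpha<1/2}\,\frac{2c_2^2\omega}d\Big(\sum_ia_i\Big)^2+o_{\mathbb P}(1).\tag{21}$$

To see this, expand $\mathbb E[(y-a\cdot f)^2\mid\theta]$ by Mehler's formula.

- In degree one, replacing $u_i$ by $\tilde u_i$ costs $O_\prec(n^{-c})$, by Lemma C.4(c).
- The terms of degree at least two that couple a neuron to the teacher total $O_\prec(n^{-1/2})$, by Lemma C.2(a). So do the terms of degree at least three that couple distinct neurons.
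- Consider the degree-two terms that couple distinct neurons. The off-diagonal entries of $VV^\top$ and $V^\circ V^{\circ\top}$ are $O_\prec(n^{-1/2})$. By Lemma C.4(a), their squares therefore differ by $O_\prec(n^{-c})$ in Frobenius norm. Now apply Lemma B.4. For $\alpha>1/2$, its rank-two part is negligible by Lemma C.4(c). For $\alpha<1/2$, it gives the third term of (21), because $\mu_{2i}=\sqrt2c_2+O_\prec(\tau)$.

The remaining terms are the first two terms of (21).

Replacing $\mu_{1i}\tilde u_i$ by $\mu_i^\circ u_i^\circ$, and $\rho_i$ by $\zeta_i^2\rho$, turns $J_1$ into $J^\circ$. Let
$$e^\circ(\theta)=\mu_{1\star}u_\star-\sum_ia_i^\circ\mu_i^\circ u_i^\circ.$$
This is a combination of $u_\star$ and the blocks of $G\xi_\star$, with bounded coefficients. Lemmas C.4(a), C.4(b) and E.2(c) give
$$|\Delta(\theta)^\top a^\circ|+|\Delta(\theta)e^\circ(\theta)|+\big|\big((\rho_i-\zeta_i^2\rho)a_i^\circ\big)_i\big|\prec n^{-c}.$$
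Therefore $J_1(a^\circ)=J^\circ(a^\circ)+o(1)$ and $|\nabla J_1(a^\circ)|=o(1)$. The Hessian of $J_1$ lies between $2\lambda I$ and $O_\prec(1)I$. Hence
$$\min J_1=J^\circ(a^\circ)+o(1),\qquad J_1(a)=J^\circ(a^\circ)+o(1)\ \text{ if }|a-a^\circ|\le n^{-c}.\tag{22}$$

### G.2 The case $1/2<\alpha<\alpha_c$

Since $a\cdot\hat m\in\mathcal M$, the bound $P_n(\omega)\ge\mathcal P(\omega)-o_{\mathbb P}(1)$ follows from (21), (22) and Lemma E.2(b).

For the upper bound, let $\Pi$ project onto the span of the vectors $(\mathbb E_\theta[m(t_i,\theta)H_k(\theta)])_i$ with $k\le n^\epsilon$. This space depends only on $z$. For small $\epsilon$, Lemma E.2(d) gives $|\Pi a^\circ|\le n^{-c}$ with probability $1-o(1)$. Put $a'=a^\circ-\Pi a^\circ$. By Lemma C.2(c),
$$a'\cdot\hat m=\varphi_n+o(1)\ \text{ in }L^2,\qquad\varphi_n=\sum_ia_i'\big(\hat m_i-m(t_i,\cdot)/\nu\big)\in\mathcal M,\qquad\|\varphi_n\|_{H^1}=O_{\mathbb P}(1).$$

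Let $p^*$ attain (5), and fix $\epsilon'>0$. Balls of $H^1$ are compact in $L^2$. So with probability at least $1-\epsilon'$, the function $p^*-\varphi_n$ is within $\epsilon'$ of a member $p$ of a fixed finite subset of $\mathcal M$. Take $a^p$ from Lemma C.3(b) with accuracy $\epsilon'$, and put $a=a'+\nu a^p$. Because $\alpha<\alpha_c$,
$$|\nu a^p|\le C\nu\sqrt{\tau/N}\le n^{-c}.$$
By Lemma C.2(c), $\|a\cdot\hat m-p^*\|_{L^2}\le2\epsilon'+o(1)$. So $a$ is admissible, and (21) and (22) give $J(a)\le\mathcal P(\omega)+C\epsilon'+o_{\mathbb P}(1)$. Let $\epsilon'\to0$.

### G.3 The case $\alpha<1/2$

Here $J_1=J^\circ+o(1)$ uniformly on bounded sets, by Lemma C.4(b) and $\rho_i-\rho\prec\tau$. Let $\Pi$ project onto $\operatorname{span}\{z^{\circ k}:0\le k\le\ell+1\}$. Write $\Pi a=A(z)/\sqrt N$, with $A$ a polynomial of degree at most $\ell+1$. By Lemma E.2(d), $|\Pi a^\circ|\to_P0$.

The matrix $W_0$ is within $o_{\mathbb P}(1)$ of a Gaussian matrix, which is left-orthogonally invariant and independent of $z$. Therefore
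$$\Pi Q^\circ\Pi=\tfrac1N(\operatorname{tr}Q^\circ)\,\Pi+o_{\mathbb P}(1)=\psi\chi\,\Pi+o_{\mathbb P}(1).$$
So, for bounded $A$, the minimum of $J^\circ$ given $A$ equals $J^\circ(a^\circ)+\mathbb EA(Z)^2/(\psi\chi)+o_{\mathbb P}(1)$. Also $(\sum_ia_i)^2/d=(\mathbb EA(Z))^2/\psi+o_{\mathbb P}(1)$. By Lemma C.2(d),
$$a\cdot\hat m=c_1(a\cdot W_0u)\,\theta+\sum_{k=1}^{\ell+1}c_k\sqrt N\tau^k\Big(\frac1N\sum_iA(z_i)z_i^k\Big)p_k+o(1).$$
The first term is a bounded multiple of $p_1$, and $1\in\mathcal I$.

For $k\in\mathcal I$, we have $\sqrt N\tau^k\to\infty$. The $p_k$ are linearly independent, so admissibility forces $\mathbb E[A(Z)Z^k]\to0$ for these $k$. This gives the lower bound with $\mathcal E$ as in (6).

Conversely, take $(p,A)$ optimal in (6), and let $a$ minimize $J^\circ$ given $A$. An $o(1)$ change of $a$ within the range of $\Pi$ sets the coefficients of $p_k$, $k\in\mathcal I$, to those of $p$, up to $o(1)$. It changes the other terms of (21) by $o(1)$. This gives the matching upper bound. ∎

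## Appendix H. Proofs of Theorem 4.3 and Corollary 4.4

**Theorem 4.3.** Put $r_i=b_i/s_i$. Since $\sigma-\sigma_0$ is integrable,
$$\nu\hat m_i=A_0b_i\theta+A_1s_i\,\mathbb E_Z|Z+r_i\theta|+B_0+B_1(2\Phi(r_i\theta)-1)+O(1/s_i).$$
Recall that $\mathbb E|Z+x|=x(2\Phi(x)-1)+2\Phi'(x)$. Expand to first order in $r_i$ around $\varsigma_ir$. The terms of order zero and one lie in $\mathcal N$. By (10),
$$\operatorname{dist}(\hat m_i,\mathcal N)\prec\frac1{\nu\bar s_i}+\frac1n .$$
For $\alpha>\alpha_c$ we have $\mathbb E\sum_i(\nu\bar s_i)^{-2}\le CN/(\nu^2\tau)\le n^{-c}$. By Cauchy–Schwarz, $\operatorname{dist}(a\cdot\hat m,\mathcal N)\to_P0$ uniformly over admissible $a$.

This applies to $\hat a$, because $|\hat a|$ and $\mathcal L_{\rm te}$ are $O_{\mathbb P}(1)$. Jensen's inequality given $\theta$ then yields the test error bound.

It also applies to $\bar a$. Since $\bar a\cdot\hat m\in\mathcal M$,
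$$\mathbb E[\omega(y-\bar a\cdot\hat m)^2]=\mathcal E(\omega)+\mathbb E[\omega(p^*-\bar a\cdot\hat m)^2]+o_{\mathbb P}(1).$$
Equations (21) and (22) hold for every $\alpha>1/2$. With Theorem 4.1 and Lemma E.2(b), they give the training error bound. ∎

**Corollary 4.4.** As $\phi\to0$, we have $|\varrho|\to1$ and $|r|\to\infty$. Hence $\sigma_\star(\varrho\theta+\sqrt{1-\varrho^2}\,\theta')\to\sigma_\star(\pm\theta)$ in mean square. Both $\mathcal M$ and $\mathcal A$ are invariant under reflection.

Since $\chi\le1/(\psi\lambda)$ and $D\le1$, we have $\sup\mathcal K(\omega)=O(\phi)$. By Theorem 4.1 and (17), the limiting test error for $1/2<\alpha<\alpha_c$ is at most
$$(1+O(\phi))\,\mathcal P(\omega)\le(1+O(\phi))\,\mathbb E(y-\sigma_\star(\pm\theta))^2\to\sigma_\varepsilon^2 .$$
It is always at least $\sigma_\varepsilon^2$.

For the second claim, let $\mathcal F$ be spanned by
$$\Phi(x)-\mathbf 1_{x>0},\qquad x(\Phi(x)-\mathbf 1_{x>0}),\qquad\Phi'(x),\qquad x\Phi'(x).$$
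Then $\mathcal N\subseteq\mathcal A+\{G(r\,\cdot):G\in\mathcal F\}$. The functions in $\mathcal F$ have Gaussian decay. So the unit vectors of the second summand concentrate at the origin as $|r|\to\infty$, and they tend weakly to zero uniformly. That summand is therefore asymptotically orthogonal to $\mathcal A$ and to $\sigma_\star(\pm\,\cdot)$. Hence
$$\liminf_{\phi\to0}\operatorname{dist}(\mathbb E[y\mid\theta],\mathcal N)\ge\operatorname{dist}(\sigma_\star,\mathcal A).\qquad∎$$
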